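# How Much Adaptivity Does Eigenvector Estimation Need? Rounds versus Queries under a Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Power Method (APM) of Shin, Zhao and Shomorony estimates the top eigenvector of a symmetric $n\times n$ matrix from a few adaptively sampled entries. Its analysis assumes bounded entries, and under that assumption uniform sampling has an equally good guarantee. We assume only that the entries have bounded $p$th moment. For every fixed $p>2$ and every fixed number $r$ of rounds, we determine how many queries are needed to reach error $\epsilon$ when the spectral gap is at least $\gamma n$. For $\gamma$ and $\epsilon$ below an absolute constant, our upper and lower bounds agree up to a factor $O(1+\epsilon^2\log(1/\gamma))$. When $\gamma$ is a small constant, the fully adaptive complexity is $\Theta(\min\{n^2,n/\epsilon^2\})$ for every $p>2$, and $\Theta(n^2)$ for $p=2$. For such $\gamma$, one round attains the adaptive rate for all $\epsilon$ exactly when $p\ge4$, and $r\ge2$ rounds do so exactly when $p\ge2+1/r$. Below these thresholds there are accuracies at which $r$ rounds require $\Omega(n^2)$ queries, while $r+1$ rounds require polynomially fewer.

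**Keywords:** Adaptive sampling, Eigenvector estimation, Query lower bounds, Heavy tails

## 1. Introduction

Spectral methods are often applied to matrices whose entries must be measured one at a time. Such measurements have two costs. One is their total number. The other is the number of *rounds*, that is, how often the experimenter must wait for results before deciding what to measure next. The entries may also have very different sizes, as in a weighted network with a few very strong links.

Shin et al. (2023) proposed the Adaptive Power Method (APM) for estimating the top eigenvector from sampled entries. In each of logarithmically many rounds, APM samples column $j$ at a rate roughly proportional to $x_j^2$, where $x$ is the current estimate. For bounded entries and a spectral gap of order $n$, it reaches error $\epsilon$ with $O(n\epsilon^{-2}\log^2(n/\epsilon))$ queries. Adaptivity helps in their experiments, but their Remark 5 notes that uniform sampling has a slightly better theoretical guarantee. They also suggest that a tail condition such as subgaussianity might replace boundedness.

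This leaves two questions. (1) How far can the assumption on the entries be weakened? (2) When is adaptivity necessary, and how many rounds of it are needed? We answer both for the scale of assumptions
$$\frac1{n^2}\sum_{i,j}|a_{ij}|^p\le1. \tag{1}$$
The matrix is fixed and otherwise arbitrary, and $p=\infty$ is the bounded-entry model.

**Theorem 1 (Informal)** *Fix $p$, assume (1), and let the spectral gap be at least $\gamma n$ for a small constant $\gamma$. Let $\epsilon$ be at most a small constant. The adaptive query complexity is $\Theta(\min\{n^2,n/\epsilon^2\})$ if $p>2$, and $\Theta(n^2)$ if $p=2$. For $p>2$, the least number of rounds that attains this rate for all $\epsilon$ is*
$$1\quad\text{if }p\ge4,\qquad\qquad \max\Big\{2,\Big\lceil\frac1{p-2}\Big\rceil\Big\}\quad\text{if }2<p<4 .$$

So the rate of APM, without its logarithms, remains attainable under any moment above the second. The price is paid in rounds, with one more needed below each of $p=4,\ 5/2,\ 7/3,\ 9/4,\dots$. Theorem 2 gives the trade-off between rounds, queries, accuracy and gap.

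The main lower bound hides a path of large entries that can be followed only one link per round. The matching upper bound is Algorithm 1, which combines the $x_j^2$ rule of APM with a search for large entries.

> **Algorithm 1** APM WITH SCOUTING
>
> **Input:** Query access to a symmetric $A$, rate $k\in[1,n]$, number of rounds $r\ge2$
> **Output:** Unit vector $x_r$
>
> 1. *(Round 1.)* Draw independent sets $\Omega_2,\dots,\Omega_r$, each containing every ordered pair $(i,j)$ independently with probability $k/n$. Read these entries. Set $x_1=0$.
> 2. **For** $\ell=2,\dots,r$, with $x=x_{\ell-1}$ and independent coins:
>    - Each $(i,j)\in\Omega_\ell$ nominates column $j$ with probability $\min\{1,a_{ij}^2/n\}$.
>    - Each column $j$ is also nominated with probability $\min\{1,kx_j^2\}$.
>    - *(Round $\ell$.)* Read every nominated column $A_j$ and compute
>    $$\pi_j=1-(1-kx_j^2)_+\prod_i\Big(1-\frac kn\min\{1,a_{ij}^2/n\}\Big).$$
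>    - Let $x_\ell$ be a top unit eigenvector of $\sum_{j\text{ nominated}}A_jA_j^\top/\pi_j$.

**Brief summary of related work:** For bounded entries, non-adaptive column sampling is optimal up to logarithms for residual and Rayleigh-quotient guarantees (Bhattacharjee et al., 2026; Menand and Waingarten, 2026). Unbounded entries have been handled with a column-norm oracle (Frieze et al., 2004; Bhattacharjee et al., 2026) or by assuming that every column is incoherent (Krishnamurthy and Singh, 2014). We assume neither. Section 5 gives details.

**Notation:** We write $M=A/n$, and $M_j$ is its $j$th column. The norm $\|\cdot\|$ is the $\ell_2$ or operator norm. Condition (1) says that $\nu_p(M)\le1$, where
$$\nu_p(M)=\Big(n^{p-2}\sum_{i,j}|M_{ij}|^p\Big)^{1/p},\qquad \nu_\infty(M)=n\max_{i,j}|M_{ij}|.$$
This norm is nondecreasing in $p$, and $\nu_2=\|\cdot\|_F$. Throughout, $q$ is defined by
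$$\frac1p+\frac1q=\frac12 .$$

Let $\mathcal A_p(n,\gamma)$ be the set of real symmetric matrices that satisfy (1) and whose singular values satisfy $\sigma_1-\sigma_2\ge\gamma n$. For such a matrix put $\lambda=\|M\|\in[\gamma,1]$, and let $u$ be a unit vector with $Mu=\pm\lambda u$. As in Shin et al. (2023), the error is $\mathrm{err}(x)=\|u-\langle u,x\rangle x\|$. For unit $x$ this is the sine of the angle to $u$, which is a metric on lines.

An $r$-round algorithm submits $r$ batches of entry queries, each chosen from its coins and the answers to earlier batches. Thus $r=1$ is non-adaptive, and $r=\infty$ is unrestricted. Let $Q_r$ be the least worst-case number of queries with which an $r$-round algorithm returns a unit $x$ with $\mathrm{err}(x)\le\epsilon$, with probability at least $2/3$, for every $A\in\mathcal A_p(n,\gamma)$. Finally, $\Lambda=\log(3/\gamma^2)$.

**Outline:** Section 2 states the main theorem and proves its upper bounds. Section 3 proves the lower bounds. Section 4 derives the hierarchy of rounds, Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the appendices.

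## 2. Adaptive Power Method with Scouting

We first record two properties of Algorithm 1.

**Unbiased estimate of $A^2$:** Given $x_{\ell-1}$, the columns are nominated independently, and $\pi_j$ is the probability that column $j$ is nominated. This probability is unknown beforehand. However, it depends on $A$ only through column $j$, so it can be computed whenever it is needed. The matrix in the last step therefore has expectation $A^2$.

**Number of observations:** In one iteration, the expected number of nominations is at most $k\|x\|^2+k\|M\|_F^2\le2k$. The expected total number of queries is thus at most $3rnk$. We stop the algorithm if it would exceed $60rnk$ queries, which has probability at most $1/20$.

To state the main result, define for finite $r\ge2$
$$S_r(\epsilon)=\gamma^{-q}\min\Big\{\epsilon^{-q/r},\ (n\epsilon^{-q})^{1/(r+1)}\Big\},$$
and put
$$T_1=\frac{n}{\gamma^{q}\,\epsilon^{\max\{2,\,q/2\}}},\qquad T_r=\frac n{\gamma^2\epsilon^2}+S_r(\epsilon),\qquad T_\infty=\frac n{\gamma^2\epsilon^2}+\gamma^{-q}.$$

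**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. For every $p\in(2,\infty]$ and $r\in\{1,2,\dots\}\cup\{\infty\}$ there are $c,C,n_0>0$, depending only on $p$ and $r$, such that for all $n\ge n_0$ and $\gamma,\epsilon\in(0,c_0]$,*
$$c\,\min\{n^2,T_r\}\ \le\ Q_r\ \le\ C\big(1+\epsilon^2\log(1/\gamma)\big)\min\{n^2,T_r\}.$$
*For $p=2$ and the same range of $\gamma$ and $\epsilon$, $Q_\infty=\Omega(n^2)$.*

The bounds match up to constants whenever $\gamma$ is constant or $\epsilon^2\log(1/\gamma)\le1$.

Both directions of the proof lead to the nonincreasing function
$$\psi_r(B)=\min\Big\{1,\frac{(n/B)^{1/q}}\gamma\Big\}\cdot\min\Big\{1,\frac{B^{-1/q}}\gamma\Big\}^r .$$
When $z=B^{-1/q}/\gamma\le1$, it equals $\min\{z^r,n^{1/q}z^{r+1}\}$. Hence, for $\epsilon\le1$ and $K\ge1$,
$$\psi_r(S_r(\epsilon))=\epsilon,\qquad \psi_r(KS_r(\epsilon))\le K^{-r/q}\epsilon. \tag{2}$$

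The upper bound rests on the following description of one iteration, proved in Appendix B.

**Lemma 3** *There is an absolute constant $C$ with the following property. Let $2<p\le4$, $A\in\mathcal A_p(n,\gamma)$ and $\delta\in(0,1)$. Put $\eta=(nk)^{-1/q}$ and $\mu=\min\{1,k^{-1/q}/\gamma\}$. Suppose that $k\ge C\Lambda/(\delta\gamma)^2$ and $\eta\le\delta\gamma/C$. Then, conditionally on $x_{\ell-1}$, with probability at least $1-\delta$,*
$$\mathrm{err}(x_\ell)\le\frac C\delta\left[\frac1{\gamma\sqrt k}+\frac\eta\gamma\min\Big\{\mathrm{err}(x_{\ell-1}),\ \frac{\mu\eta}\gamma\Big\}\right].$$

Take $\delta=1/(20r)$. Use the second term of the minimum for $\ell=2$ and the first term afterwards. This gives an absolute constant $C_1\ge1$ such that, if $k\ge C_1r^2\Lambda/\gamma^2$ and $C_1r\eta/\gamma\le1/2$, then with probability at least $0.9$ the algorithm stays within its budget and
$$\mathrm{err}(x_r)\le\frac{2C_1r}{\gamma\sqrt k}+(C_1r)^r\,\psi_r(nk). \tag{3}$$

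With unrestricted adaptivity, scouting is needed only to get started. After that, the $x_j^2$ rule works under a second moment alone. The next lemma is proved in Appendix C.

**Lemma 4** *Let $A\in\mathcal A_2(n,\gamma)$ and $\epsilon\le1$. Given a unit vector of error at most $1/2$, an adaptive algorithm that reads $O(1/(\gamma\epsilon)^2)$ columns returns a unit vector of error at most $\epsilon$ with probability at least $0.9$.*

**Proof of the upper bounds in Theorem 2** Put $\kappa=1+\epsilon^2\log(1/\gamma)$, so that $\kappa/\epsilon^2=\Omega(\Lambda)$. Let $K$ be large in terms of $p$ and $r$. Whenever the value of $k$ chosen below exceeds $n$, we read the whole matrix instead. The case $r=1$ is treated in Appendix E.

Let $2\le r<\infty$ and $p\le4$. Take $k=K\kappa T_r/n$. The conditions of (3) hold because $k\ge K\kappa/(\gamma\epsilon)^2$ and $nk\ge K\gamma^{-q}$. By (2), each term of (3) is at most $\epsilon/2$.

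Let $2\le r\le\infty$ and $p>4$. Then $A\in\mathcal A_4(n,\gamma)$. For that class $q=4$, and $\psi_2(nk)\le(nk)^{-1/2}\gamma^{-2}\le1/(k\gamma^2)$. So two rounds with $k=K\kappa/(\gamma\epsilon)^2$ suffice.

Finally let $r=\infty$ and $p\le4$. By (3), two rounds with $k=K(\Lambda/\gamma^2+\gamma^{-q}/n)$ give error at most $1/2$. Now apply Lemma 4. The total cost is $O(\kappa T_\infty)$. ■

## 3. Lower Bounds

Each lower bound uses a random input, and we bound the average success probability for every fixed value of the algorithm's coins.

**Building blocks:** For $S\subseteq[n]$ let $e_S=\mathbf 1_S/\sqrt{|S|}$. For disjoint $S$ and $S'$, let $[S,S']=e_Se_{S'}^\top+e_{S'}e_S^\top$, which has operator norm $1$. For any $S$ and $S'$, direct computation gives
$$\nu_p(e_Se_{S'}^\top)=\Big(\frac{n^2}{|S||S'|}\Big)^{1/q}. \tag{4}$$
Fix a set $W$ of size $\lceil n/2\rceil$. We will use matrices $M=2\gamma e_We_W^\top+P$ with $e_W^\top Pe_W=0$ and $\|P\|\le\zeta\gamma$, where $\zeta\le1$. By (4), the first term has $\nu_p$-norm at most $4\gamma$. By Weyl's inequality, all eigenvalues but the largest lie in $[-\gamma,\gamma]$. The Rayleigh quotients of $e_W$ and $u$ give
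$$2\gamma\le\lambda\le(2+\zeta)\gamma,\qquad \langle u,e_W\rangle^2\ge1-\zeta/2. \tag{5}$$
In particular, $A=nM$ has gap at least $\gamma n$.

**A hidden path:** The first construction accounts for the dependence on $r$. Its matrices are nonnegative.

**Lemma 5** *Let $\gamma\le1/16$, $r<\infty$ and $N=\lfloor n/(2r+2)\rfloor$. Let $m$ be an integer with $1\le m\le N/10$. If*
$$\epsilon\le\frac{\psi_r(n^2/m)}{70(24r)^r},$$
*then $Q_r\ge N^2/(40m)$.*

**Proof** Take disjoint pools $U_0,\dots,U_r$ of size $N$ outside $W$. Let $m_\ell=m$ for even $\ell$ and $m_\ell=1$ for odd $\ell$. In $U_\ell$ fix $\lfloor N/m_\ell\rfloor\ge10$ disjoint blocks of size $m_\ell$. Let $V_\ell$ be a uniformly random one of these blocks, independently for each $\ell$. Define
$$M=2\gamma e_We_W^\top+w_0[W,V_0]+w\sum_{\ell=1}^r[V_{\ell-1},V_\ell],$$
$$w_0=\frac18\min\{\gamma,(m/n)^{1/q}\},\qquad w=\frac1{8r}\min\{\gamma,(m/n^2)^{1/q}\}.$$
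We call the $\ell$th summand *link $\ell$*. Since $|V_{\ell-1}||V_\ell|=m$, equation (4) gives $\nu_p(M)\le\frac14+\frac38+\frac14<1$. Also (5) applies with $\zeta=1$. So $nM\in\mathcal A_p(n,\gamma)$.

*The end of the path matters.* In the orthonormal system $e_W,e_{V_0},\dots,e_{V_r}$, the matrix $M$ is a fixed nonnegative tridiagonal matrix. Thus $u=ae_W+\sum_\ell b_\ell e_{V_\ell}$, with nonnegative coefficients that do not depend on the random choices. The eigenvector equation gives $\lambda b_0\ge w_0a$ and $\lambda b_\ell\ge wb_{\ell-1}$. By (5),
$$b_r\ge\frac1{\sqrt2}\cdot\frac{w_0}{3\gamma}\Big(\frac w{3\gamma}\Big)^r=\frac{\psi_r(n^2/m)}{24\sqrt2\,(24r)^r}>2\epsilon .$$
Fix $V_0,\dots,V_{r-1}$. Two different choices of $V_r$ give eigenvectors with inner product $1-b_r^2$, so the sine of their angle is at least $b_r$. Any given output is therefore correct for at most one choice of $V_r$.

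*The end of the path is not found.* Suppose the algorithm makes $B\le N^2/(40m)$ queries. Consider a simulated run in which round $\ell$ is answered from $M$ with links $\ell,\dots,r$ deleted. These answers depend only on $V_0,\dots,V_{\ell-1}$ and the queries asked. By induction, the queries of round $\ell$ depend only on $V_0,\dots,V_{\ell-2}$, and so they are independent of all the links deleted in that round.

A query joins at most one pair of consecutive pools, and a given vertex of $U_j$ lies in $V_j$ with probability at most $2m_j/N$. So each query hits a deleted link with probability at most $4m/N^2$. With probability at least $0.9$ no query does, and then the true and simulated runs coincide.

The simulated output is independent of $V_r$, so it is correct with probability at most $0.1$. The algorithm therefore succeeds with probability at most $0.2$. ■

**A hidden hub and a hidden triangle:** Two further constructions, given in Appendix D, supply the other terms. In the first, a hub of $m$ columns carries $d$ random signs per row. In the second, the whole matrix is supported on a small hidden set.

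**Lemma 6** *There is an absolute constant $c_1\in(0,1)$ such that the following holds for large $n$. Let $\gamma\le1/16$, let $d$ and $m\le\lfloor n/4\rfloor$ be positive integers with $d$ dividing $m$, and put $\alpha=(m/n)^{1/q}$. If*
$$\epsilon\le c_1\min\Big\{1,\frac\alpha\gamma\Big\}\min\Big\{1,\frac\alpha{\gamma\sqrt d}\Big\},$$
*then $Q_\infty=\Omega(nd)$ and $Q_1=\Omega(n^2d/m)$.*

**Lemma 7** *Let $p\ge2$, $\epsilon\le1/4$ and $N=\lfloor n/3\rfloor$. If an integer $1\le m\le N/10$ satisfies $6\gamma(n/m)^{2/q}\le1$, then $Q_\infty\ge N^2/(40m^2)$.*

**Proof of the lower bounds in Theorem 2** Take $c_0=\min\{c_1,1/200\}$. For $p=2$ we have $1/q=0$, and Lemma 7 with $m=1$ gives $\Omega(n^2)$. Now let $p>2$.

*Unrestricted algorithms.* Let $N=\lfloor n/4\rfloor$, $d=\min\{N,\lfloor(c_1/(4\gamma\epsilon))^2\rfloor\}$ and $m=d\lfloor N/d\rfloor$. Then $m\ge n/10$, so $\alpha\ge1/4$. Lemma 6 gives $Q_\infty=\Omega(\min\{n^2,n/(\gamma\epsilon)^2\})$. Lemma 7 with $m=\lceil n(6\gamma)^{q/2}\rceil$ gives $Q_\infty=\Omega(\min\{n^2,\gamma^{-q}\})$. Hence, for every $r$,
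$$Q_r\ge Q_\infty=\Omega(\min\{n^2,T_\infty\}). \tag{6}$$

*Finite $r\ge2$.* It remains to show that $Q_r=\Omega(\min\{n^2,S_r(\epsilon)\})$. Put $\epsilon'=70(24r)^r\epsilon$. If $\epsilon'>1$, then $S_r(\epsilon)=O(\gamma^{-q})$ and (6) suffices. Otherwise let $m=\lceil n^2/S_r(\epsilon')\rceil$, and note that $S_r(\epsilon')=\Theta(S_r(\epsilon))$. If $m$ is too large for Lemma 5, then $S_r(\epsilon)=O(n)$ and (6) again suffices. If not, (2) gives $\psi_r(n^2/m)\ge\epsilon'$. Lemma 5 then gives $Q_r=\Omega(n^2/m)$, as required.

*One round.* Lemma 6 with $d=1$ and $m=\lceil n\gamma^q(\epsilon/c_1)^{q/2}\rceil$ gives
$$Q_1=\Omega(\min\{n^2,n\gamma^{-q}\epsilon^{-q/2}\}).$$
Next let $m_0=\lceil n\gamma^q\rceil$, $d=\min\{m_0,\lfloor(c_1/\epsilon)^2\rfloor\}$ and $m=d\lceil m_0/d\rceil\le2m_0$. Then $\alpha\ge\gamma$ and $m/d=O(1+n\gamma^q\epsilon^2)$. Lemma 6 gives $Q_1=\Omega(\min\{n^2,n\gamma^{-q}\epsilon^{-2}\})$. ■

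## 4. A Hierarchy of Rounds

Put $p_1=4$, and $p_r=2+1/r$ for $r\ge2$. Theorem 2 and the next corollary together give Theorem 1.

**Corollary 8** *Fix $\gamma\le c_0$, $p>2$ and a finite $r$.*

1. *If $p\ge p_r$, then $Q_r=\Theta(\min\{n^2,n/\epsilon^2\})$, uniformly over $\epsilon\le c_0$.*
2. *If $p<p_r$, there is $a\in(0,1/2)$ such that, for $\epsilon=n^{-a}$,*
$$Q_r=\Theta(n^2),\qquad Q_{r+1}\le n^{2-\Omega(1)},\qquad Q_\infty=\Theta(n^{1+2a}).$$
*For fixed $r$, one can take $a\to0$ as $p\to2$.*

**Proof** The condition $p\ge p_r$ means $q\le4$ for $r=1$, and $q\le4r+2$ for $r\ge2$.

Part 1 is immediate for $r=1$. For $r\ge2$ we may assume $\epsilon\ge n^{-1/2}$, since otherwise both sides are $\Theta(n^2)$. Then $\epsilon^{-q}\le n^r\epsilon^{-2(r+1)}$, so $S_r(\epsilon)=O(n/\epsilon^2)$.

For part 2 with $r=1$, take $a=2/q$. Then $T_1=\Theta(n^2)$ and $S_2(\epsilon)=O(n)$. For $r\ge2$, take $a=(2r+1)/q$. Then $S_r(\epsilon)=\Theta(n^2)$ and $S_{r+1}(\epsilon)=O(n^{2-1/(r+1)})$. ■

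**An example:** For $p=2.1$, $\epsilon=n^{-1/6}$ and small constant $\gamma$, Theorem 2 gives the following.

| Rounds | 1, 2 or 3 | 4 | 5 or more |
|---|---|---|---|
| Queries | $\Theta(n^2)$ | $\Theta(n^{8/5})$ | $\Theta(n^{4/3})$ |

**Small gaps:** As $\gamma\to0$, adaptivity helps for every finite $p>2$. For fixed $\epsilon\le c_0$ and $n\ge\gamma^{-q}$, one round needs $\Omega(n\gamma^{-q})$ queries, where $q>2$. Two rounds need only $O(n\gamma^{-2}\log(1/\gamma))$.

**Remark 9 (Almost logarithmically many rounds can be necessary)** The constants in (3) and Lemma 5 are absolute, so $p$ may depend on $n$. Take $q=\log n/(2\log\log n)$, $\gamma=1/16$ and $\epsilon=n^{-1/100}$, with $n$ large.

Then $\eta\le(\log n)^{-2}$. With $r=\lceil\log n/\log\log n\rceil$, the last term of (3) is at most $1/n$, so $n^{1.02+o(1)}$ queries suffice. On the other hand, $\psi_r(n^2)\ge(\log n)^{-4(r+1)}$ for every $r$. Lemma 5 with $m=1$ then shows that $n^{2-o(1)}$ queries are needed whenever $r\le\log n/(700\log\log n)$.

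## 5. Related Work

Besides Shin et al. (2023), the closest works are Bhattacharjee et al. (2026) and Menand and Waingarten (2026), which build on the eigenvalue results of Swartworth and Woodruff (2025). For entries bounded by $1$, they approximate the dominant eigenvector to residual or Rayleigh-quotient error $\delta n$ with $\tilde O(n/\delta^2)$ non-adaptive queries. Both also prove an $\Omega(n/\delta^2)$ lower bound for adaptive algorithms when $\delta=\Omega(n^{-1/2})$. The case $p=\infty$ of Theorem 2 is the analogue of these results for angular error. Our contribution is the case of finite $p$, where the complexity depends on the number of rounds.

Sampling columns by squared norm goes back to Frieze et al. (2004). Bhattacharjee et al. (2026) use an oracle for this distribution to treat unbounded entries. Krishnamurthy and Singh (2014) estimate the column norms in a first pass and sample accordingly in a second. They also separate adaptive from passive sampling for exact matrix completion. Our first round follows their idea. Their analysis needs every column to be incoherent, whereas under (1) most of a column's norm can sit in entries that the first pass misses.

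To avoid estimating norms, we use the inverse-probability weights of Horvitz and Thompson (1952). Computing inclusion probabilities only after a unit has been observed is a device from adaptive cluster sampling (Thompson, 1990). Lemma 4 combines the sampling rule of APM with the iteration of Oja (1982). The one-round upper bound for $p\le4$ is a direct application of an inequality of the type proved by von Bahr and Esseen (1965).

Canonne and Gur (2017) proved a hierarchy of rounds in property testing. The simulation in Lemma 5 is a pointer-chasing argument in the tradition of Nisan and Wigderson (1993). In our setting, the moment bound limits how much of the eigenvector a hidden pointer can carry, and Lemma 3 shows that such paths are the worst case. Condition (1) is the matrix form of the $L^p$ graphon assumption of Borgs et al. (2019), introduced to model networks with very uneven degrees.

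## 6. Discussion and Conclusion

For a gap of order $n$, the guarantee of APM can be improved by removing its logarithms and by replacing boundedness with any fixed moment above the second. This covers the subgaussian case suggested by Shin et al. (2023). For small constant $\gamma$, neither the resulting rate nor the moment condition can be improved, and Theorem 2 shows how many rounds each moment requires.

Our upper bounds are for the algorithms given here, and we make no claim about the unmodified APM from a random start. We also do not know whether the factor $1+\epsilon^2\log(1/\gamma)$ can be removed. Another open direction is to find the trade-off when $\sigma_1$ is specified separately from the gap.

## Appendix A. Estimates for Nominated Columns

Let $A\in\mathcal A_2(n,\gamma)$. Suppose that each column has finitely many Bernoulli nomination variables, all independent. Let $Z_j$ be their sum for column $j$, and put
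$$t_j=\mathbb EZ_j,\qquad \pi_j=\Pr(Z_j>0),\qquad D_j=\frac{\mathbf 1\{Z_j>0\}}{\pi_j},\qquad v_j=\operatorname{Var}D_j .$$
Zero columns are omitted from all sums, and we assume $t_j>0$ for the others. Since $1-\pi_j\le e^{-t_j}$,
$$v_j=\frac1{\pi_j}-1\le\frac1{e^{t_j}-1}\le\min\{t_j^{-1},t_j^{-3/2}\}. \tag{7}$$
For a set $J$ of columns, let $E_J=\sum_{j\in J}(D_j-1)M_jM_j^\top$. Let $E$ be this sum over all columns. Then $\sum_jD_jM_jM_j^\top=M^2+E$, and
$$E_Ju=\pm\lambda\sum_{j\in J}(D_j-1)u_jM_j. \tag{8}$$

**Proposition 10**

1. *For $1\le s\le2$ and fixed vectors $y_j$ in a Euclidean space,*
$$\mathbb E\Big\|\sum_j(D_j-1)y_j\Big\|\le4\Big(\sum_jv_j^{s-1}\|y_j\|^s\Big)^{1/s}.$$
2. *If $\|M_j\|^2\le\rho t_j$ for all $j\in J$, then for an absolute constant $C$,*
$$\mathbb E\|E_J\|\le C(\lambda\sqrt{\rho\Lambda}+\rho\Lambda),\qquad \mathbb E\|E_Ju\|\le\lambda\sqrt\rho .$$
3. *If $\|E\|\le\lambda\gamma/2$, then a top unit eigenvector $x$ of $M^2+E$ has $\mathrm{err}(x)\le2\|Eu\|/(\lambda\gamma)$.*

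**Proof** *Part 1.* Let $X_j=(D_j-1)y_j$. Symmetrize with random signs and apply Jensen's inequality to the signs. This gives
$$\mathbb E\Big\|\sum_j X_j\Big\|^s\le2^s\,\mathbb E\Big(\sum_j\|X_j\|^2\Big)^{s/2}\le2^s\sum_j\mathbb E\|X_j\|^s.$$
By Hölder's inequality, $\mathbb E|D_j-1|^s\le(\mathbb E|D_j-1|)^{2-s}v_j^{s-1}\le2v_j^{s-1}$.

*Part 2.* The second bound follows from (7), (8) and independence. For the first we use the intrinsic matrix Bernstein inequality (Tropp, 2015, Corollary 7.3.2). It states that independent, centered, symmetric matrices $X_i$ with $\|X_i\|\le\rho$ and $\sum_i\mathbb EX_i^2\preceq V$ satisfy
$$\mathbb E\Big\|\sum_i X_i\Big\|\le C\big(\sqrt{\|V\|\Lambda'}+\rho\Lambda'\big),\qquad \Lambda'=\log\Big(1+\frac{2\operatorname{tr}V}{\|V\|}\Big).$$
We have $D_j=\mathbb E[Z_j/t_j\mid(D_i)_i]$. So by Jensen's inequality, replacing each $D_j$ by $Z_j/t_j$ can only increase $\mathbb E\|E_J\|$. The resulting sum has one independent term $(I-\mathbb EI)M_jM_j^\top/t_j$ for each nomination variable $I$. Each term has norm at most $\rho$, and the second moments sum to at most $V=\rho M^2$. Finally, $\operatorname{tr}V/\|V\|\le\gamma^{-2}$, so $\Lambda'\le\Lambda$.

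*Part 3.* This is the residual argument of Davis and Kahan (1970). The second eigenvalue of $M^2$ is at most $\lambda^2-\lambda\gamma$. So on $x^\perp$, the eigenvalues of $M^2+E$ are at most $\lambda^2-\lambda\gamma/2$. Now project the identity $(M^2+E-\lambda^2I)u=Eu$ onto $x^\perp$. ■

## Appendix B. Proof of Lemma 3

Condition on $x=x_{\ell-1}$, which is independent of $\Omega_\ell$. Appendix A then applies. Columns with $kx_j^2\ge1$ have $D_j=1$, so we omit them along with the zero columns. All implied constants below are absolute.

Write $M=L+H$, where $H$ keeps the entries with $M_{ij}^2>1/n$. Let $h_j$ be the number of nonzero entries of $H_j$. Then
$$t_j=kx_j^2+k\|L_j\|^2+kh_j/n. \tag{9}$$
Let $J$ be the set of remaining columns with $\|H_j\|>\|L_j\|$, and let $J^c$ be the other remaining columns.

**Step 1: columns in $J^c$.** These satisfy $\|M_j\|^2\le2t_j/k$. Proposition 10(2) gives
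$$\mathbb E\|E_{J^c}\|=O\big(\lambda\sqrt{\Lambda/k}+\Lambda/k\big),\qquad \mathbb E\|E_{J^c}u\|=O(\lambda/\sqrt k). \tag{10}$$

**Step 2: a moment bound on $J$.** For $j\in J$ we have $\|M_j\|^2\le2\|H_j\|^2$ and $t_j\ge kh_j/n$. Also $\|H_j\|^p\le h_j^{p/2-1}\sum_i|M_{ij}|^p$. The powers of $h_j$ cancel, and we obtain
$$\Phi:=\sum_{j\in J}\|M_j\|^p\,t_j^{1-p/2}\le2^{p/2}(n/k)^{p/2-1}n^{2-p}=2^{p/2}\eta^p. \tag{11}$$
Here we used $p/q=p/2-1$. Proposition 10(1), in the Frobenius norm with $s=p/2$, now gives
$$\mathbb E\|E_J\|_F\le4\Phi^{2/p}\le8\eta^2. \tag{12}$$
By (10), (12) and the hypotheses, $\mathbb E\|E\|\le\delta\lambda\gamma/4$. Hence $\|E\|\le\lambda\gamma/2$ with probability at least $1-\delta/2$.

Define the seminorm
$$F(y)=\mathbb E\Big\|\sum_{j\in J}(D_j-1)y_jM_j\Big\|.$$
By (8), $\mathbb E\|E_Ju\|=\lambda F(u)$. We bound $F(u)$ in two ways.

**Step 3: $F(u)=O(k^{-1/2}+\eta\,\mathrm{err}(x))$.** Write $u=y+y'$, where $y$ keeps the coordinates with $|u_j|\le2|x_j|$. By (9), $y_j^2\le4t_j/k$ on $J$. Proposition 10(1) with $s=2$ gives $F(y)\le8/\sqrt k$.

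On the other coordinates, $|u_j|\le2|u_j-\langle u,x\rangle x_j|$. Thus $\|y'\|\le2\,\mathrm{err}(x)$. Choose $s$ with $1/s=1/2+1/p$, so that $(s-1)/s=1/q$. Proposition 10(1) and Hölder's inequality give
$$F(y')\le4\Big(\sum_{j\in J}\big(t_j^{-1/q}\|M_j\|\,|y_j'|\big)^s\Big)^{1/s}\le4\Phi^{1/p}\|y'\|=O(\eta\,\mathrm{err}(x)).$$

**Step 4: $F(u)=O(k^{-1/2}+\mu\eta^2/\gamma)$.** If $\mu=1$, this follows from (12). So assume that $\mu=k^{-1/q}/\gamma<1$. Then $n\ge k>\gamma^{-q}$, and
$$\|H\|_F^2\le n^{p/2-1}\sum_{i,j}|M_{ij}|^p\le n^{-p/q}\le\gamma^2 .$$
The eigenvector equation gives $\pm u=y+y'$, where now $y_j=\langle L_j,u\rangle/\lambda$ and $y_j'=\langle H_j,u\rangle/\lambda$.

By (9), $y_j^2\le t_j/(k\gamma^2)$ on $J$. Proposition 10(1) with $s=2$ gives
$$F(y)\le4\Big(\frac{2\|H\|_F^2}{k\gamma^2}\Big)^{1/2}=O(k^{-1/2}).$$

For any set $S$ of rows, Hölder's inequality gives $\lambda\|u_S\|\le\|M_{S,:}\|_F\le(|S|/n)^{1/q}$. Apply this to the support of $H_j$, and use $h_j/n\le t_j/k$. We obtain $|y_j'|\le\|M_j\|\,\mu\,t_j^{1/q}/\gamma$ on $J$.

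Take $s=p/2$, so that $s/q=(s-1)/2$. The bound $v_j\le t_j^{-3/2}$ in (7) gives $v_j^{s-1}t_j^{s/q}\le t_j^{1-s}$. Proposition 10(1) and (11) therefore give
$$F(y')\le\frac{4\mu}\gamma\,\Phi^{2/p}\le\frac{8\mu\eta^2}\gamma .$$

**Conclusion.** By (10) and Steps 3 and 4,
$$\frac{\mathbb E\|Eu\|}\lambda=O\Big(k^{-1/2}+\eta\min\{\mathrm{err}(x),\mu\eta/\gamma\}\Big).$$
Apply Markov's inequality with failure probability $\delta/2$, and then Proposition 10(3). ■

## Appendix C. Proof of Lemma 4

For $x\ne0$, draw $j$ with probability $x_j^2/\|x\|^2$ and set $g(x)=\|x\|^2M_j/x_j$. Set $g(0)=0$. One sample costs one column, and
$$\mathbb Eg(x)=Mx,\qquad \mathbb E\|g(x)\|^2\le\|x\|^2.$$

Let $x$ be the given vector. Then $x^\top Mx$ has the sign of the dominant eigenvalue and magnitude at least $\gamma/2$. By Chebyshev's inequality, the average of $\lceil400/\gamma^2\rceil$ samples of $\langle x,g(x)\rangle$ has this sign with probability at least $0.99$. Replacing $M$ by $-M$ if needed, we may assume $Mu=\lambda u$.

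Put $t_0=\lceil10^5/\gamma^2\rceil$, $t_1=\lceil400t_0/\epsilon^2\rceil$ and $\alpha_t=4/(\gamma t)$. Start from $z_{t_0}=x$, iterate $z_{t+1}=z_t+\alpha_tg(z_t)$, and return $z_{t_1}$ normalized.

For the analysis let $y_t=z_t/\prod_{t_0\le s<t}(1+\alpha_s\lambda)$. Then
$$y_{t+1}=R_ty_t+\xi_t,\qquad R_t=\frac{I+\alpha_tM}{1+\alpha_t\lambda}.$$
Given the past, $\xi_t$ has mean zero and second moment at most $\alpha_t^2\|y_t\|^2$. The matrix $R_t$ fixes $u$, and its norm on $u^\perp$ is at most $1-\alpha_t\gamma/2=1-2/t$. Since $\sum_t\alpha_t^2\le32\cdot10^{-5}$, we get $\mathbb E\|y_t\|^2\le2$ for all $t$.

The martingale $\langle u,y_t\rangle$ starts with magnitude at least $\sqrt3/2$ and has variance at most $64\cdot10^{-5}$. So $|\langle u,y_{t_1}\rangle|\ge1/2$ with probability at least $0.99$.

Let $f_t=\mathbb E\|(I-uu^\top)y_t\|^2$. Then $f_{t_0}\le1$ and $f_{t+1}\le(1-2/t)f_t+t_0/t^2$. By induction, $f_t\le t_0/t$. Hence $\|(I-uu^\top)y_{t_1}\|\le\epsilon/2$ with probability at least $0.99$. When all three events hold, the error is at most $\epsilon$. ■

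## Appendix D. Proofs of Lemmas 6 and 7

**Proof of Lemma 6** Let $N=\lfloor n/4\rfloor$, and take disjoint sets $U$ and $R$ of size $N$ outside $W$. Let the hub $V$ be a uniformly random one of $\lfloor N/m\rfloor$ fixed disjoint blocks of size $m$ in $U$. Split $V$ in a fixed way into $d$ equal groups $V^1,\dots,V^d$. Let $\xi\in\{\pm1\}^{R\times d}$ have independent uniform entries, and put $Y=\xi\mathbf 1/\sqrt{Nd}$. For a small absolute constant $\theta$, define
$$M=2\gamma e_We_W^\top+w_0[W,V]+G+G^\top,\qquad G=\frac w{\sqrt N}\sum_{i\in R}\sum_{t=1}^d\xi_{it}\,e_{\{i\}}e_{V^t}^\top,$$
where $w_0=\theta\min\{\gamma,\alpha\}$ and $w=\theta\min\{\gamma,\alpha/\sqrt d\}$.

*The input is admissible.* The entries of $G$ have the same magnitudes as those of $w\sqrt d\,e_Re_V^\top$. So (4) gives $\nu_p(M)\le4\gamma+9\theta\le1$. An $N\times d$ random sign matrix with $d\le N$ satisfies $\|\xi\|\le C_0\sqrt N$ with probability at least $1-2e^{-N}$, for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.4.5). Call this event $\mathcal G$. On $\mathcal G$ we have $\|G\|\le C_0\theta\gamma$ and $\|Y\|\le C_0$. Thus (5) holds with $\zeta=(1+C_0)\theta$, and $nM\in\mathcal A_p(n,\gamma)$.

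*A correct output reveals $Y$.* Work on $\mathcal G$, and choose the sign of $u$ so that $a=\langle u,e_W\rangle>0$. The eigenvector equation gives $\lambda u_R=Gu_V$ and $\lambda u_V=w_0ae_V+G^\top u_R$. Since $Ge_V=wY$,
$$u_R=w_0wa\,(\lambda^2I-GG^\top)^{-1}Y.$$
Put $\beta=w_0w/(4\gamma^2)$. By (5), $a=1-O(\theta)$ and $\lambda=2\gamma(1+O(\theta))$. Hence $\|u_R/\beta-Y\|=O(\theta)$, and we fix $\theta$ so that this is at most $1/50$.

Set $c_1=\theta^2/400$, so that the hypothesis reads $\epsilon\le\beta/100$. A correct output $x$ has $\|u\mp x\|\le\sqrt2\epsilon$ for one choice of sign. For that choice,
$$\|Y\mp x_R/\beta\|<1/20. \tag{13}$$

*Estimating $Y$ requires many signs.* Each query exposes at most one entry of $\xi$. Condition on $V$ and on a transcript that exposes at most $Nd/4$ entries. The output is then fixed, and the unexposed signs remain independent and uniform. At least $N/2$ rows have at least $d/2$ unexposed signs.

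Let $X$ be the sum of the $d'\ge d/2$ unexposed signs in such a row. The Paley–Zygmund inequality gives $\Pr(X^2\ge d'/2)\ge1/12$. By symmetry, $\Pr(|X-b|\ge\sqrt d/2)\ge1/24$ for every real $b$.

These rows are independent. So for either sign in (13), with probability $1-e^{-\Omega(N)}$, at least $N/100$ coordinates of the difference have magnitude at least $1/(2\sqrt N)$. In that case (13) fails.

It follows that the probability that $\mathcal G$ holds and the output is correct is at most
$$\Pr(\text{more than }Nd/4\text{ signs are exposed})+e^{-\Omega(N)}.$$
For a valid algorithm this must be at least $2/3-o(1)$. Therefore $Q_\infty\ge Nd/4$.

A one-round algorithm chooses its $B$ queries independently of $V$, so it exposes at most $2Bm/N$ signs in expectation. Markov's inequality gives $Q_1\ge N^2d/(80m)$. ■

**Proof of Lemma 7** Take three disjoint pools of size $N$. In each, choose independently one of $\lfloor N/m\rfloor$ fixed disjoint blocks of size $m$. Call the chosen blocks $V_1,V_2,V_3$, and let
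$$M=\gamma\big([V_1,V_2]+[V_2,V_3]+[V_1,V_3]\big).$$
Its nonzero eigenvalues are $2\gamma,-\gamma,-\gamma$. By (4), $\nu_p(M)\le6\gamma(n/m)^{2/q}\le1$. The top eigenvector is $(e_{V_1}+e_{V_2}+e_{V_3})/\sqrt3$. As in Lemma 5, since $1/\sqrt3>2\epsilon$, a fixed output is correct for at most one $V_3$ given $V_1$ and $V_2$.

Run an algorithm with $B\le N^2/(40m^2)$ queries on the zero matrix. Each query of that run hits the support of $M$ with probability at most $4m^2/N^2$. So with probability at least $0.9$, the run on $M$ is identical. The output of the zero run is correct with probability at most $0.1$. The success probability is therefore at most $0.2$. ■

## Appendix E. Sample Complexity of the Non-adaptive Scheme

Read each column independently with probability $k/n$, and return a top eigenvector of $\sum_jD_jM_jM_j^\top$. This is the setting of Appendix A with $t_j=k/n$. We take $k=K\kappa T_1/n$, with $K$ and $\kappa$ as in Section 2, and stop if more than $20k$ columns are selected.

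By Markov's inequality and Proposition 10(3), it suffices to make $\mathbb E\|E\|/(\lambda\gamma)$ and $\mathbb E\|Eu\|/(\lambda\gamma\epsilon)$ smaller than a suitable absolute constant. For finite $p$, Hölder's inequality and (1) give $\sum_j\|M_j\|^p\le n^{1-p/2}$.

**The case $2<p\le4$.** Proposition 10(1) with $s=p/2$ gives
$$\mathbb E\|E\|_F\le4\big((n/k)^{p/2-1}n^{1-p/2}\big)^{2/p}=4k^{-2/q}\le4K^{-2/q}\gamma^2\epsilon .$$
Both requirements hold for large $K$.

**The case $p>4$.** Put $\tau=\gamma^{2-q}$ and $\rho=\tau/k=\gamma^2\epsilon^2/(K\kappa)$. Let $J$ be the set of columns with $n\|M_j\|^2>\tau$, which is empty if $p=\infty$. For finite $p$ we have $\tau^{1-p/2}=\gamma^2$, and so
$$\mathbb E\|E_J\|_F^2\le\frac nk\sum_{j\in J}\|M_j\|^4\le\frac{\tau^{2-p/2}}k=\rho\gamma^2 .$$
The other columns satisfy $\|M_j\|^2\le\rho t_j$. With Proposition 10(2), this gives
$$\mathbb E\|E\|=O(\lambda\sqrt{\rho\Lambda}+\rho\Lambda),\qquad \mathbb E\|Eu\|\le2\lambda\sqrt\rho .$$
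Since $\rho\Lambda=O(\gamma^2/K)$ and $\sqrt\rho\le\gamma\epsilon/\sqrt K$, both requirements again hold for large $K$. ■
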